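# The Price of Strictness for Propositional Representation and Reasoning in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A propositional formula can be compiled into a restricted Boltzmann machine (RBM) through a strict disjunctive normal form, which keeps at most one hidden unit active. Queries are then answered by clamping the evidence and running Gibbs sampling. Strict forms can be very large, so one would like to relax strictness or to do without it. We show that for some formulas neither helps.

For every $\varepsilon>0$ and $k$ we give random formulas on $n$ variables that have polynomial size and equivalent RBMs of polynomial size. Any one-hidden-layer network of at most $2^{(1-\varepsilon)n}$ threshold or rectified units that agrees with such a formula on 51% of assignments has more than $n^k$ active units on average. Any RBM of that size needs more than $2^{n^k}$ Gibbs steps if it must answer every conditional query, from every start, with error $1/100$, the formula having weight one. Both bounds allow arbitrary real weights. In contrast, the truth table has one active unit and needs twelve steps.

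For at most $2^{n/\mathrm{polylog}\,n}$ units we give nearly matching upper and lower bounds on the activity and on the logarithm of the time. The two quantities are linked by a structure theorem: an RBM whose variables do not freeze is nearly strict, up to a low-degree polynomial. A weaker form of the time bound holds for weighted Horn clauses of constant width.

## 1 Introduction

Neural-symbolic systems use symmetric networks because such networks do not separate inputs from outputs. Any variables can be clamped and the others inferred (Pinkas 1995). Tran (2017) carried this idea to RBMs. A formula is written as a *strict* disjunctive normal form (SDNF), whose conjunctive clauses exclude one another. Each clause becomes a hidden unit, and reasoning is done by Gibbs sampling.

Strictness makes the network readable, because one clause explains each model. It is also the source of the method's exponential worst case. Parity needs $2^{n-1}$ conjunctive clauses, although it has a small RBM. This raises two questions.

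1. Does the blow-up disappear if clauses may be arbitrary threshold rules, several may hold together, and some errors are allowed?
2. Is strictness only a convenience of the translation, or does reasoning depend on it?

We answer both with formulas that look up a checksum in a random table of size $R\approx n^\kappa$, for a constant $\kappa$. These formulas have equivalent RBMs of polynomial size.

The answer to the first question is no (Theorem 1). A network with $s=O(R\sqrt n)$ rules computes the formula on 99% of assignments. Any network with $m\le 2^{n/\mathrm{polylog}\,n}$ rules that is right on 51% must fire $s/(\sqrt{\log m}\,\mathrm{polylog}\,n)$ rules on average. Thus polynomially many extra rules reduce the activity by at most a polylogarithmic factor. For large $\kappa$, even $2^{(1-\varepsilon)n}$ rules cannot reduce it to $n^k$.

The answer to the second is that reasoning forces a form of strictness (Theorem 2). Suppose each variable, when it alone is free, flips with probability at least $e^{-K}$ per step. Then some hidden units can be absorbed into a low-degree polynomial, and only $O(n^5K)$ of the others are active in expectation, however many there are.

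From this we bound the time needed to answer all conditional queries on a checksum formula with constant error (Theorem 3). Among RBMs with at most $2^{n/\mathrm{polylog}\,n}$ hidden units, the best time is $\exp(R\,n^{\pm O(1)})$, where the constants in the exponent do not depend on $\kappa$. For large $\kappa$ the time exceeds $2^{n^k}$ up to size $2^{(1-\varepsilon)n}$. Theorem 4 gives the bound $2^{n^k}$ for weighted Horn clauses of constant width, with error $n^{-2}$ and size up to $2^{n^{1/24}}$.

Section 2 reviews earlier work. Section 3 treats general formulas. Section 4 treats Horn clauses and compares the bounds with other representations. Section 5 concludes.

## 2 Background and Related Work

An RBM with visible units $x\in\{0,1\}^n$ and hidden units $h\in\{0,1\}^m$ has energy $E(x,h)=-a\cdot x-\sum_j h_j\ell_j(x)$, where $\ell_j(x)=\sum_i w_{ij}x_i+b_j$. We absorb the temperature into the weights. Put $\sigma(u)=1/(1+e^{-u})$ and $f(u)=\ln(1+e^u)$. The minimised energy and the visible distribution $q$ satisfy
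$$-E_{rank}(x)=a\cdot x+\sum_j\max\{0,\ell_j(x)\},\qquad q\propto e^{F},\quad F(x)=a\cdot x+\sum_jf(\ell_j(x)).$$
A weighted knowledge base $\Phi$ has score $s_\Phi(x)$, the total weight of the formulas that $x$ satisfies, and distribution $p_\Phi\propto e^{s_\Phi}$. Following Tran (2017), an RBM is *equivalent* to $\Phi$ if $s_\Phi$ is a positive multiple of $-E_{rank}$ plus a constant. The SDNF translation was developed further by Tran and d'Avila Garcez (2021).

Much is known about size alone. RBMs are universal approximators (Le Roux and Bengio 2008). Martens et al. (2013) represented symmetric functions compactly and proved an exponential lower bound under a restriction on the weights. Reinhart and De les Coves (2026) describe small-weight RBMs through sums of ridge functions and separate them from deeper models. Tomar (2026) proves exponential lower bounds for linear combinations of threshold gates with arbitrary weights. These lower bounds concern functions with no compact representation, whereas our formulas have one.

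Awasthi et al. (2024) study networks with few active units and bound their average sensitivity, using an inequality of Kane (2014). Their bound depends on the size of the weights, and a Boolean function has sensitivity at most $n$. Our bounds are independent of the weights and reach every polynomial level of activity. The plan of simplifying a network by a random restriction and then counting goes back to Andreev (1987), and Kane and Williams (2016) applied it to threshold circuits. Here the restricted network is bounded in terms of the original activity, with only a weak dependence on size.

Slow Gibbs sampling is known for particular RBMs (Tosh 2016; Kwon et al. 2024), and simulating an arbitrary given RBM is hard under complexity assumptions (Long and Servedio 2010). Those results leave open that another RBM for the same knowledge is fast. Our bounds are unconditional and range over all RBMs within the size limit.

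We write $\log$ for $\log_2$ and $H$ for binary entropy. Besides standard tail bounds we use three facts.

- **Sign patterns** (Warren 1968). Any $L$ real polynomials of degree at most $\Delta$ in $v$ variables realise at most $(O(\Delta L))^v$ sign patterns.
- **Maximal inequality** (Massart 2000). Take $L$ linear combinations of independent uniform signs, each with sum of squared coefficients at most $v$. Their maximum has expectation at most $\sqrt{2v\ln L}$.
- **Hypercontractivity** (see O'Donnell 2014). If $X\subseteq\{0,1\}^n$ has density $\mu$ and $0\le\rho\le1$, then $\sum_U\rho^{|U|}\widehat{1_X}(U)^2\le\mu^{2/(1+\rho)}$.

## 3 Theoretical Study

### 3.1 Strictness and Restrictions

**Definition 1.** A *rule network* with $m$ rules is a function
$$G(x)=\mu_0(x)+\sum_{j=1}^m 1[\lambda_j(x)>0]\,\mu_j(x),$$
where the $\lambda_j$ and $\mu_j$ are affine with arbitrary real coefficients. Rule $j$ *fires* when $\lambda_j(x)>0$. The *activity* of $G$ is the expected number of rules that fire at a uniform $x$. The *pattern* of a real function $G$ is the Boolean function $1[G>0]$.

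**Example 1.** Weighted conjunctive clauses, M-of-N rules and one-hidden-layer ReLU networks are rule networks. So is $-E_{rank}$ for any RBM. The RBM built from an SDNF has activity at most one.

For $S\subseteq[n]$, the *face* $C=C(x,S)$ consists of the assignments that agree with $x$ outside $S$. In a *random $t$-face*, $x$ is uniform and $S$ is an independent uniform set of size $t$. Given $C$, the point $x$ is uniform in $C$.

**Lemma 1.** *Let $g:\{0,1\}^n\to[0,1]$ be a nondecreasing function of an affine form, and let $C$ be a random $t$-face.*

*(a) For $1/2\le b\le1$,*
$$\mathbb E\max_Cg\le(2b)^t\,\mathbb Eg+2^{t-(1-H(b))n}.$$

*(b) For $t/n\le\delta\le1/t$,*
$$\mathbb E\big[\max_Cg-\min_Cg\big]\le11t\delta\,\mathbb Eg+2^te^{-2\delta^2n}.$$

*Proof.* Let $z$ maximise the affine form on the cube. Obtain $x^+$ from $x$ by setting the coordinates in $S$ as in $z$, and $x^-$ by setting them opposite to $z$. The maximum and minimum of $g$ on $C$ are $g(x^+)$ and $g(x^-)$.

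At a point that agrees with $z$ in $a$ coordinates, the densities of $x^+$ and $x^-$ relative to the uniform distribution are
$$d^+=2^t\binom at\Big/\binom nt\le(2a/n)^t,\qquad d^-=2^t\binom{n-a}t\Big/\binom nt.$$
The points with $a>bn$ have measure at most $2^{-(1-H(b))n}$, and $d^+\le2^t$ everywhere. This gives (a).

If $a\le(1/2+\delta)n$, then $d^+\le e^{2t\delta}\le1+7t\delta$ and $d^-\ge\max\{0,1-4\delta\}^t\ge1-4t\delta$. The remaining points have measure at most $e^{-2\delta^2n}$. Since the left side of (b) equals $\mathbb E[g\,(d^+-d^-)]$, the bound follows. ∎

Taking $\delta=1/t$ in (b) gives, for $t^2\le n$,
$$\mathbb E\max_Cg\le12\,\mathbb Eg+2^te^{-2n/t^2}.\tag{1}$$

We also need to count small networks. A *soft network* of degree $r$ with $N$ units is a function $Q+\sum_{j=1}^Nc_jf(\lambda_j)$. Here $Q$ is a polynomial of degree at most $r$, the $\lambda_j$ are affine, and $c_j\in\{0,1,\dots,2^n\}$.

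**Lemma 2.** *Let $t\le n$ and $1\le N\le2^n$. On $\{0,1\}^t$:*

*(a) rule networks with at most $N$ rules have $\exp(O(t^2N))$ patterns;*

*(b) soft networks of degree $r$ with $N$ units have $\exp(O(nM+n^2N))$ patterns, where $M=\sum_{i\le r}\binom ti$.*

*Proof.* (a) By Warren's bound, each rule has $2^{O(t^2)}$ possible firing sets. Once these are fixed, the $2^t$ values of $G$ are linear in $(N+1)(t+1)$ parameters, and the bound applies again.

(b) Fix the $c_j$, in one of $(2^n+1)^N$ ways. As in Bartlett and Williamson (1996), take the exponentials of the other parameters as variables. There are at most $M+N(n+1)$ of them. For each $x$, the quantity $e^{G(x)}-1$ is a polynomial of degree $2^{O(n)}$ in these variables. Apply Warren's bound. ∎

### 3.2 Checksum Formulas

**Definition 2.** Fix $\kappa\ge9$, and put $t=\lceil\kappa\log n\rceil$ and $R=2^t$. Choose $u\in\{0,\dots,R-1\}^n$ and a table $\tau:\mathbb Z_R\to\{\pm1\}$ uniformly and independently. The *checksum formula* $\psi$ is true at $x$ when $\tau(u\cdot x\bmod R)=1$.

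Iterated addition has circuits of logarithmic depth, so $\psi$ has a propositional formula of polynomial size. The next lemma gives it an equivalent RBM with at most $nR+n^2$ hidden units. The device of adding a parabola and then cancelling it is due to Martens et al. (2013); see also Reinhart and De les Coves (2026).

**Lemma 3.** *Let $v_1,\dots,v_n$ be nonnegative integers with sum $V\le n^{O(1)}$, and let $g:\{0,\dots,V\}\to[-1,1]$. For large $n$ there is an RBM with at most $V+n^2$ hidden units such that, for all $x$,*
$$-E_{rank}(x)=g(v\cdot x)-g(0),\qquad|F(x)+E_{rank}(x)|\le2^{-\Omega(n)},\qquad\sum_jf(\ell_j(x))=O(nV^2).$$

*Proof.* Use hidden units with inputs
$$n\big(v\cdot x-c+\tfrac12\big)+g(c)-g(c-1)\qquad(1\le c\le V),$$
$$nv_iv_l(2x_i-2x_l-1)\qquad(i<l,\ v_iv_l\ne0).$$
The positive parts of these inputs add up to
$$\tfrac n2(v\cdot x)^2+g(v\cdot x)-g(0)+n\sum_{i<l}v_iv_l\,x_i(1-x_l)=O(nV^2).$$
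The terms $x_ix_l$ cancel, and the visible biases remove the linear terms. Every input has absolute value at least $n/2-2$, so $f$ differs from the positive part by at most $e^{2-n/2}$ per unit. ∎

The useful property of $\psi$ is that it remains complicated on small faces.

**Lemma 4.** *Let $\mathcal H$ be a fixed family of Boolean functions on $\{0,1\}^t$ with $\ln|\mathcal H|=o(R)$. With probability $1-o(1)$ over $\psi$, every choice of one $h_C\in\mathcal H$ for each $t$-face satisfies $\Pr_{x,S}[h_C(x)=\psi(x)]\le1/2+o(1)$.*

*Proof.* Use values $\pm1$ and close $\mathcal H$ under negation. Fix a face $C$, and let $n_c$ count its points with checksum $c$. Two distinct points have equal checksums with probability $1/R$, so $\mathbb E_u\sum_cn_c^2\le2R$.

Given $u$, the correlation of $h$ with $\psi$ on $C$ is a linear combination of the signs $\tau(c)$. Its squared coefficients sum to at most $\sum_cn_c^2/R^2$. By the maximal inequality and Jensen's inequality, the largest correlation has expectation at most $2\sqrt{\ln|\mathcal H|/R}=o(1)$. It is nonnegative, so averaging over $C$ and applying Markov's inequality completes the proof. ∎

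**Theorem 1.** *With probability $1-o(1)$, the checksum formula $\psi$ has the following properties.*

*(a) Some rule network with at most $10R\sqrt n$ rules has a pattern that agrees with $\psi$ on 99% of assignments.*

*(b) Let $2\le m\le2^{n/t^3}$. Every rule network with $m$ rules whose pattern agrees with $\psi$ on 51% of assignments has activity at least*
$$\frac{R\sqrt n}{t^6\sqrt{\log m}}.$$

*(c) Let $0<\varepsilon<1$ and $k\ge1$, and let $\kappa$ be large enough in terms of them. Every rule network with at most $2^{(1-\varepsilon)n}$ rules whose pattern agrees with $\psi$ on 51% of assignments has activity greater than $n^k$.*

*Proof.* (a) By Chebyshev's inequality, $u\cdot x$ lies within $5R\sqrt n$ of its mean with probability at least $0.99$. On this interval, one threshold rule for each jump of the table represents $\psi-1/2$.

For the lower bounds, call a rule *split* on $C$ if it fires at some but not all points of $C$. The other rules add up to an affine function on $C$. Apply Lemma 4 to the patterns of networks with at most $R/t^3$ rules, as Lemma 2(a) permits. By Markov's inequality, a network with $o(R/t^3)$ split rules in expectation then agrees with $\psi$ on at most a $1/2+o(1)$ fraction of assignments. Let $\alpha$ denote the activity.

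(b) Apply Lemma 1(b) to each firing indicator, with $\delta=\sqrt{(\log m+t)/n}$. The expected number of split rules is at most $11t\delta\alpha+1$. If $\alpha$ is below the stated bound, this is $O(R/t^4)$.

(c) Choose $b\in(1/2,1)$ with $H(b)=\varepsilon/2$. By Lemma 1(a), the expected number of split rules is at most $Rb^t\alpha+1$. We have $b^t\le n^{-\kappa\log(1/b)}$. So if $\alpha\le n^k$ and $\kappa\log(1/b)>k$, this number is $o(R/t^3)$. ∎

The exponent in (c) is best possible, since the full DNF has at most $2^n$ rules and activity at most one. The theorem also limits knowledge extraction. A compact RBM need not have any approximation of subexponential size in which few rules explain each decision.

### 3.3 Reasoning and Sampling

A Gibbs step samples all hidden units given the visible units, and then all unclamped visible units given the hidden units.

**Definition 3.** An RBM *reasons with $\Phi$ in time $T$ and error $\zeta$* if the following holds for every partial assignment of evidence, including the empty one. From every initial value of the free variables, their distribution after $T$ steps is within total variation distance $\zeta$ of $p_\Phi$ conditioned on the evidence.

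Starting from $q$ shows that $q$ is then within $\zeta$ of $p_\Phi$. Suppose also that $\max s_\Phi-\min s_\Phi\le1$ and $\zeta\le1/100$. A single free variable has both conditional probabilities at least $\sigma(-1)>0.26$. It must therefore leave either value within $T$ steps with probability at least $1/4$. So the hypothesis of the next theorem holds with
$$K=\ln(4T).\tag{2}$$

**Theorem 2.** *Let $K\ge1$ and $n\ge2$. Suppose that whenever exactly one visible variable of an RBM is free, it flips in one step with probability at least $e^{-K}$, from either value. Then for every integer $r\ge2$ there are a polynomial $Q$ of degree at most $r$, a set $J$ of hidden units, and choices $\lambda_j=\pm\ell_j$ such that, for all $x$,*
$$\Big|F(x)-Q(x)-\sum_{j\in J}f(\lambda_j(x))\Big|=O(Kn^{4-r}),\qquad\sum_{j\in J}\sigma(\lambda_j(x))\le A:=c_0n^5K.$$
*The constant $c_0$ and the implied constant are absolute.*

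Changing the sign of $\ell_j$ exchanges the two states of unit $j$. The second sum is thus the expected number of active units in $J$.

*Proof.* Let $\Psi(x)\in\mathbb R^{2m}$ have coordinates $\sqrt{\sigma(\pm\ell_j(x))}$. Its block $\Psi_j(x)$ for unit $j$ is a unit vector. Let $\pi$ be the joint distribution of the RBM, and let $x,x'$ be neighbours with $q(x)\ge q(x')$. The probability of the flip from $x$ to $x'$ is
$$\frac1{q(x)}\sum_h\frac{\pi(x,h)\pi(x',h)}{\pi(x,h)+\pi(x',h)}\le\sum_h\sqrt{\pi(h|x)\pi(h|x')}=\prod_j\Big(1-\tfrac12\|\Psi_j(x)-\Psi_j(x')\|^2\Big).$$
Hence $\|\Psi(x)-\Psi(x')\|^2\le2K$ for all neighbours. By the triangle inequality,
$$\|\Psi(x)-\Psi(0)\|^2\le2n^2K\quad\text{for all }x.\tag{3}$$

Choose signs so that $\lambda_j(0)\le0$. Since $f(z)=f(-z)+z$, this changes only the affine part of $F$. Put $\beta_j=\sigma(\lambda_j(0))$ and $\omega_j=\max_i|w_{ij}|$.

Within distance one of $\lambda_j(0)$, the derivative $(\sqrt\sigma)'=\sqrt\sigma(1-\sigma)/2$ is at least $\sqrt{\beta_j}/13$. Summing the bound for neighbours over the $n$ neighbours of $0$ gives
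$$\sum_j\beta_j\min\{1,\omega_j\}^2=O(nK).\tag{4}$$
Let $J=\{j:\omega_j>n^{-2}\}$. Then $\sum_{j\in J}\beta_j=O(n^5K)$. By (3),
$$\sum_{j\in J}\sigma(\lambda_j(x))\le2\sum_{j\in J}\beta_j+4n^2K=O(n^5K).$$

It remains to absorb the other units. For real $a$ and complex $|z|\le1$, the real part of $1+e^{-a-z}$ is at least $(1+e^{-a})/6$. So $|\sigma(a+z)|\le6\sigma(a)$. Since $f'=\sigma$, Cauchy's estimate shows that the Taylor polynomial $f_{a,r}$ of degree $r$ at $a$ satisfies
$$|f(a+z)-f_{a,r}(z)|\le12\,\sigma(a)|z|^{r+1}\qquad(|z|\le1/2).\tag{5}$$
For $j\notin J$ we have $|\lambda_j(x)-\lambda_j(0)|\le n\omega_j\le1/n$. Replace these units by their Taylor polynomials. By (4) and (5), the total error is at most $12n^{3-r}\sum_{j\notin J}\beta_j\omega_j^2=O(Kn^{4-r})$. ∎

There is a simple partial converse.

**Lemma 5.** *Suppose $\sum_jf(\ell_j(x))\le B$ for all $x$, and $F-s_\Phi$ is within $\gamma\le1$ of a constant. Then for every $T$ the RBM reasons with $\Phi$ in time $T$ and error $(1-e^{-B})^T+O(\gamma)$.*

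*Proof.* In each step, all hidden units are off with probability $\exp(-\sum_jf(\ell_j(x)))\ge e^{-B}$. The next state is then drawn from a fixed distribution. So each step contracts total variation distance by a factor $1-e^{-B}$. The conditional distributions of $q$ and $p_\Phi$ differ by $O(\gamma)$. ∎

Theorem 2 allows very many units that are each active with small probability. We thin them out by random sampling, as in the argument of Maurey (see Barron 1993). Write $\sigma_j=\sigma(\lambda_j)$, and note that $f(\lambda_j)\le2\sigma_j$ whenever $\sigma_j\le1/2$.

**Lemma 6.** *Let $A,B\ge1$ and $0<\eta\le1/2$. Take at most $2^n$ affine forms with $\sum_j\sigma_j(x)\le A$ for all $x$. Let $C=C(x,S)$, where $x$ is uniform and $S$ is any independent random set. Suppose that levels $L_j(C)>0$ satisfy*
$$\mathbb E\sum_jL_j(C)\le B,\qquad\Pr\Big[\sum_{j:\ \sigma_j(x)>L_j(C)}\sigma_j(x)>\eta^2\Big]\le2\eta.$$
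*Then there are soft networks $G_C$ of degree $0$, each with at most $3AB/\eta^4$ units, such that*
$$\Pr\Big[\Big|\sum_jf(\lambda_j(x))-G_C(x)\Big|>2\eta\Big]\le11\eta.$$

*Proof.* Put $\theta=\eta^3/A$ and $c_j=\max\{1,\min\{2^n,\lfloor\theta/L_j\rfloor\}\}$. On each face, keep unit $j$ independently with probability $1/c_j$ and give it multiplicity $c_j$. Since $1/c_j\le2^{-n}+2L_j/\theta$, the expected number kept is at most $3AB/\eta^3$. The size limit is therefore exceeded with probability at most $\eta$, in which case we use $G_C=0$.

Only units with $c_j>1$ cause errors. These errors are independent and have mean zero, and such units satisfy $c_jL_j\le\theta$. Split them into two groups.

- The units with $\sigma_j(x)\le L_j$ have total variance at most $\sum_j4c_jL_j\sigma_j(x)\le4\eta^3$. Their error exceeds $\eta$ with probability at most $4\eta$.
- Outside an event of probability $2\eta$, the remaining units have $\sum\sigma_j(x)\le\eta^2$. Their expected absolute error is then at most $4\eta^2$, so it exceeds $\eta$ with probability at most $4\eta$.

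The failure probabilities add up to $11\eta$. Fix a sample that is no worse than the average. ∎

**Theorem 3.** *Let $\Phi$ consist of the checksum formula $\psi$ with weight one, and let the error be $1/100$. The following hold with probability $1-o(1)$.*

*(a) Some RBM with $O(Rn^4)$ hidden units reasons with $\Phi$ in time $\exp(O(Rn^9))$.*

*(b) Every RBM with at most $2^{n/t^{13}}$ hidden units that reasons with $\Phi$ needs time at least $\exp(R/n^8)$.*

*(c) Let $0<\varepsilon<1$ and $k\ge1$, and let $\kappa$ be large enough in terms of them. Every RBM with at most $2^{(1-\varepsilon)n}$ hidden units that reasons with $\Phi$ needs time greater than $2^{n^k}$.*

*Proof.* **(a)** Expand the table in characters:
$$\tau(u\cdot x\bmod R)=\sum_{\nu\in\mathbb Z_R}\hat\tau(\nu)\,e^{2\pi\mathrm i\,\nu(u\cdot x)/R}.$$
Round each $\nu u_i/R\bmod1$ down to a multiple $v_{\nu i}/n^3$ of $n^{-3}$. At any $x$, each exponential changes by at most $2\pi/n^2$.

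For fixed $u$ and $x$, the change in the sum is a linear combination of the signs $\tau(c)$. By Parseval's identity, the squared moduli of its coefficients sum to at most $(2\pi/n^2)^2$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the real part of the change is at most $1/n$ in absolute value at every $x$.

So $\psi$ is within $1/n$ of $1/2+\sum_\nu g_\nu(v_\nu\cdot x)$, where $|g_\nu|\le1$. Apply Lemma 3 to each $g_\nu$, with $V\le n^4$. Combine the $R$ machines by taking all their hidden units and adding their visible biases. Lemma 5 applies with $B=O(Rn^9)$ and $\gamma=O(1/n)$.

**A common step for (b) and (c).** Let $\mathcal H$ consist of the patterns of soft networks on $\{0,1\}^t$ of degree $t/5$ with at most $R/n^{9/4}$ units. Here $M\le2^{H(1/5)t}\le R^{3/4}$, so $\ln|\mathcal H|=o(R)$ by Lemma 2(b). Assume that $\psi$ satisfies Lemma 4 for this family.

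Take an RBM that reasons with $\Phi$ in time $T$. We have $\sum_x|q(x)-p_\Phi(x)|\le1/50$ and $p_\Phi\ge2^{-n}/e$. Hence $|q/p_\Phi-1|\le1/4$ on at least 78% of assignments. On these assignments, $F$ minus a fixed constant is within $0.29$ of $\psi-1/2$.

It is therefore enough to approximate $F$ on each face by a soft network of the above degree and size, with error at most $1/5$ with probability at least $0.9$. After subtracting the constant, the patterns would agree with $\psi$ with probability at least $0.68$, contradicting Lemma 4.

**(b)** Suppose $\ln T<R/n^8$. Apply Theorem 2 with (2) and $r=\lceil\kappa\rceil$. The error is $o(1)$ and $A=O(R/n^3)$. Put $L_j=\max_C\sigma_j$. Each $L_j$ is at most $R$ times the average of $\sigma_j$ on $C$, so $\sum_{j\in J}L_j\le RA\le4^t$.

Call a weight *large* if its absolute value exceeds $t^{-2}$. Call a unit of $J$ *thick* if it has at least $n/t^2$ large weights, and *thin* otherwise. Put $r'=\lfloor t/10\rfloor$.

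*Thin units.* The probability that $S$ contains more than $r'$ large coordinates of a given thin unit is at most $\binom t{r'+1}t^{-2(r'+1)}\le t^{-t/10}$. This event depends on $S$ alone. So the expected sum of $L_j$ over the units for which it occurs is at most $RAt^{-t/10}=o(1)$. With probability $1-o(1)$, these units contribute $o(1)$ throughout $C$.

For every other thin unit, fix its large coordinates in $S$. The remaining coordinates of $S$ move $\lambda_j$ by at most $1/t$, so we can expand to degree $r'$ using (5). As the large coordinates vary, this gives a polynomial on $C$ of degree at most $2r'\le t/5$. The total error is at most $12RAt^{-t/10}=o(1)$.

*Thick units.* We claim that
$$\mathbb E\,\sigma(\lambda_j+2t)\le24\,\mathbb E\sigma_j+3/m.\tag{6}$$
Except with probability $e^{-n/(8t^2)}\le1/m$, the point $x$ has at least $n/(4t^2)$ large coordinates whose flip increases $\lambda_j$. For such $x$, a random set of $t^6$ coordinates contains at least $t^4/4$ of them in expectation. By Chebyshev's inequality it contains at least $2t^3$ of them with probability at least $1/2$. Flipping these raises $\lambda_j$ by at least $2t$. So a random $t^6$-face $C'$ satisfies
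$$\mathbb E\max_{C'}\sigma_j\ge\tfrac12\big(\mathbb E\,\sigma(\lambda_j+2t)-1/m\big).$$
By (1) and the bound on $m$, the left side is at most $12\,\mathbb E\sigma_j+1/m$. This proves (6).

Let $Z=\sum_{j\text{ thick}}\max_C\sigma(\lambda_j+2t)$. By (1) and (6), $\mathbb EZ=O(A)$, so $Z\le\sqrt nA$ with probability $1-o(1)$. Keep the thick units with $\max_C\lambda_j\ge-2t$. There are at most $2Z=O(R/n^{5/2})$ of them. Each other thick unit satisfies $f(\lambda_j)\le2e^{-2t}\sigma(\lambda_j+2t)$ on $C$, so together they contribute at most $2e^{-2t}Z=o(1)$. This gives the required approximation.

**(c)** Suppose $T\le2^{n^k}$. Apply Theorem 2 with (2) and $r=\lceil k\rceil+5$. The error is $o(1)$ and $A=O(n^{k+5})$. Choose $b\in(1/2,1)$ with $H(b)=\varepsilon/2$, and put $L_j=\max_C\sigma_j$.

By Lemma 1(a), the first hypothesis of Lemma 6 holds with $B=Rb^tA+1$. The second holds because its sum is empty. Take $\eta=1/200$. The resulting networks have $O(Rb^tn^{2k+10}+n^{k+5})$ units, which is below $R/n^3$ for large $\kappa$. Adding $Q$ gives the required approximation. ∎

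**Example 2.** For $\kappa=20$, the formula $\psi$ has an equivalent RBM with $O(n^{21})$ hidden units whose distribution is exponentially close to $p_\Phi$. The distribution $p_\Phi$ is within a factor $e$ of uniform. Yet every RBM of polynomial size needs at least $\exp(n^{12})$ steps to reason with it, far more than the number of assignments.

## 4 Logical Implication and Horn Clauses

### 4.1 Representation and Reasoning Time

The translation of Tran (2017) is efficient for Horn clauses, using a number of hidden units linear in the length of each clause. We now show that the obstacle to reasoning is already present for this class, whichever translation is used.

**Theorem 4.** *Let $k\ge1$ be an integer and $d=8k+90$. For all large $n$ there is a knowledge base $\Phi$ of $O(n^d)$ positively weighted Horn clauses of width at most $d$, with $\max s_\Phi-\min s_\Phi\le1$, such that:*

*(a) some equivalent RBM of polynomial size has $F-s_\Phi$ within $2^{-\Omega(n)}$ of a constant;*

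*(b) no RBM with at most $2^{n^{1/24}}$ hidden units reasons with $\Phi$ in time at most $2^{n^k}$ and error $n^{-2}$.*

*Proof.* **The knowledge base.** Choose independent uniform signs $\xi_U$ and put
$$P(x)=\binom nd^{-1/2}\sum_{|U|=d}\xi_U(-1)^{\sum_{i\in U}x_i}.$$
Then $\mathbb E_xP=0$ and $\mathbb E_xP^2=1$. By Hoeffding's inequality, $\max|P|\le2\sqrt n$ with probability $1-o(1)$.

We realise $P/(4\sqrt n)$, up to a constant, as a score. Process the monomials $x_U=\prod_{i\in U}x_i$ in decreasing order of degree. For a negative coefficient $-c$, add the clause $\bigvee_{i\in U}\neg x_i$ with weight $c$. For a positive coefficient $c$, pick $i\in U$ and add $x_i\leftarrow\bigwedge_{l\in U\setminus i}x_l$ with weight $c$. Each step supplies the required monomial and otherwise alters only terms of lower degree. Part (a) follows by applying Lemma 3 to each term of $P/(4\sqrt n)$.

For (b), suppose such an RBM exists. Put
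$$\rho=n^{-1/24},\qquad\eta=\rho^d/n^2,\qquad K=\ln(4\cdot2^{n^k}).$$
Apply Theorem 2 with $r=\lfloor d/4\rfloor$. The error is at most $\eta$, and $A=O(n^{k+5})$.

**Restriction.** Let $S$ contain each variable independently with probability $\rho$. Put $\delta=\eta^3/A$ and $\gamma=\delta^2/16$. Call $x$ *extreme* for unit $j$ if fewer than $\gamma|C|$ points $x'\in C$ have $\lambda_j(x')\ge\lambda_j(x)$. Given $S$, this depends only on $x_S$ and has probability less than $\gamma$.

Let $X_j=\{x:\Pr_S[x\text{ is extreme for }j]>\delta\}$, and let $\mu$ be its density. Cauchy–Schwarz and hypercontractivity give
$$\delta\mu\le\sqrt\gamma\,\Big(\mathbb E_S\big\|\mathbb E[1_{X_j}\mid x_S]\big\|_2^2\Big)^{1/2}=\sqrt\gamma\,\Big(\sum_U\rho^{|U|}\widehat{1_{X_j}}(U)^2\Big)^{1/2}\le\sqrt\gamma\,\mu^{1/(1+\rho)}.$$
So $\mu\le4^{-1/\rho}$. There are at most $2^{1/\rho}$ units, so the union of the $X_j$ has density at most $2^{-1/\rho}\le\eta$.

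Let $L_j(C)$ be the largest value of $\sigma_j$ at a point of $C$ that is not extreme. At least a $\gamma$ fraction of $C$ reaches this level, so $\sum_jL_j\le A/\gamma$. A point with $\sigma_j(x)>L_j$ is extreme. Hence, for $x$ outside all the $X_j$, the sum in the second hypothesis of Lemma 6 has expectation at most $A\delta=\eta^3$ over $S$. That hypothesis follows by Markov's inequality.

Lemma 6 now gives soft networks $F_C$ of degree $r$, with $N\le48A^4/\eta^{10}$ units, such that
$$\Pr[|F(x)-F_C(x)|>3\eta]\le11\eta.\tag{7}$$
Let $\mathcal H_S$ be the family of patterns of all such networks on $\{0,1\}^S$. It depends on neither the RBM nor the signs $\xi_U$. By Lemma 2(b) and the choice of $d$,
$$\ln|\mathcal H_S|=O\big(n^{1+d/4}+n^{42+4k}\rho^{-10d}\big)=O(n^{d-3}\rho^{2d}).$$

**Correlation.** Let $P_S$ be the sum of the terms of $P$ with $U\subseteq S$. For fixed $h\in\mathcal H_S$, the correlation $\mathbb E_x[hP_S]$ is a linear combination of the $\xi_U$. By Parseval's identity, its squared coefficients sum to at most $\binom nd^{-1}$. The maximal inequality gives
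$$\mathbb E_\xi\,\mathbb E_S\max_{h\in\mathcal H_S}\mathbb E_x[hP_S]=O(\rho^dn^{-3/2}).$$
The maximum is nonnegative because $0\in\mathcal H_S$. We may therefore choose the signs, in advance of the RBM, so that $\max|P|\le2\sqrt n$ and
$$\mathbb E_S\max_{h\in\mathcal H_S}\mathbb E_x[hP_S]\le\rho^d/n.\tag{8}$$

Put $g=\min\{1,2^nq/3\}$. This equals $\min\{1,e^{F-c}\}$ for a constant $c$. Define $g_C=\min\{1,e^{F_C-c}\}$. By (7), $\mathbb E(g-g_C)^2\le12\eta$. Moreover
$$g_C=\int_0^1 1[F_C-c-\ln z>0]\,dz$$
is a convex combination of members of $\mathcal H_S$. Since $\mathbb E_SP_S=\rho^dP$ and $\mathbb E_{S,x}P_S^2=\rho^d$, inequality (8) and Cauchy–Schwarz give
$$\rho^d\,\mathbb E[gP]=\mathbb E[gP_S]\le\sqrt{12\eta\rho^d}+\rho^d/n.$$
Thus $\mathbb E[gP]\le5/n$.

On the other hand, put $\beta=1/(4\sqrt n)$, so that $|\beta P|\le1/2$. Then
$$\mathbb E[2^np_\Phi P]=\frac{\mathbb E[P(e^{\beta P}-1)]}{\mathbb Ee^{\beta P}}\ge\frac\beta e.$$
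Since $2^np_\Phi<3$, we have $\mathbb E|3g-2^np_\Phi|\le\sum_x|q(x)-p_\Phi(x)|\le2n^{-2}$. Hence
$$3\,\mathbb E[gP]\ge\frac1{4e\sqrt n}-4n^{-3/2},$$
a contradiction for large $n$. ∎

### 4.2 Comparison to Penalty Logic and RBMs as Universal Approximators

The knowledge bases above are easy to reason with once either the bipartite structure or the size limit is removed.

**Penalty logic.** The construction of Pinkas (1995) starts from a higher-order network with energy $-s_\Phi$ and no hidden units. Suppose the score has range at most one. Under any evidence, the stationary and flip probabilities of single-site Gibbs sampling are then within constant factors of those of the lazy random walk on a cube. Comparing Dirichlet forms gives spectral gap $\Omega(1/n)$. So $O(n^2)$ updates answer every query of Theorems 3 and 4 to the required accuracy.

**Universal approximators.** One hidden unit per assignment, as in Le Roux and Bengio (2008) or the full DNF of Tran (2017), is also fast.

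**Proposition 1.** *If $\max s_\Phi-\min s_\Phi\le1$ and $n$ is large, then some RBM with at most $2^n$ hidden units reasons with $\Phi$ in every time $T$, with error $(2/3)^T+O(2^{-n})$.*

*Proof.* Shift the score to take values in $[0,1]$. For each $z$ with $s_\Phi(z)>0$, use a unit with input $\ln(e^{s_\Phi(z)}-1)-2n\,\mathrm{dist}(x,z)$, where dist is Hamming distance. Set the visible biases to zero. Then $F=\sum_jf(\ell_j)=s_\Phi+O(2^{-n})$. Apply Lemma 5 with $B=\ln3$. ∎

Twelve steps thus give error $1/100$. In particular, the size exponent in Theorem 3(c) is best possible.

## 5 Conclusion

Some formulas with compact RBMs have no nearly strict approximation much smaller than their truth table. Gibbs sampling under arbitrary evidence requires a form of near-strictness, so the same formulas have no RBM that is both compact and fast. For them, the exponential size of the strict DNF translation cannot be avoided by any translation that keeps sampling efficient.

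The hard formulas are obtained by random choice. The time bounds concern Gibbs samplers that must return approximately correct probabilities under all evidence, including evidence that leaves one variable free. They do not cover unconditioned sampling alone, search at zero temperature, or procedures that evaluate $F$ directly. It remains open whether Theorem 4 holds for Horn clauses of width three.
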